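# Any Analytic Nonlinearity Lets a Random Contractive Graph Neural Network Encode the Unfolding Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal approximation theorem for graph neural networks (GNNs) rests on a contraction whose fixed point encodes the unfolding tree of each node. That contraction is built by hand for a finite set of graphs, and it changes with the set. We prove that no construction is needed. Let the graphs have binary labels and degree at most $\Delta$. For every analytic activation that is not affine, almost every contractive network of a fixed architecture, with $O(\log\Delta)$ neurons and a scalar state, encodes the unfolding trees of all finite graphs at once. Three neurons suffice for the logistic function, tanh and arctan. The separation does not deteriorate with the size of the graphs: two trees that differ within depth $r$ receive, with probability $1-\delta$, codes at distance at least $\delta^{C(2\Delta)^{2r}}$. The order $\log\Delta$ is optimal for polynomial activations, and the exponent must grow exponentially with $r$. No piecewise linear network has the coding property on directed graphs. The proof continues the weights analytically to a recursion that can be decoded modulo a prime.

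**Keywords**

Graph Neural Networks, Unfolding Trees, Contraction Maps, Random Weights, Frobenius Map.

## I. Introduction

Molecules, documents and communication networks are described by graphs whose size is not known in advance. The GNN model studied by Scarselli, Gori, Tsoi, Hagenbuchner and Monfardini [1] handles such data by applying one transition network at every node until the states reach a fixed point. Convergence is ensured by requiring a contraction. Graph echo state networks [2] and implicit GNNs [3] follow the same design, and in the former the transition weights are random and are never trained.

It is shown in [1] that the output at a node depends only on its unfolding tree, and that functions of this tree can be approximated in probability. The proof keeps a finite set of graphs, enumerates their trees, and designs a contraction that stores these trees in the states. A neural network of unspecified size then imitates the contraction. Hence the transition network depends on the distribution and on the confidence level. This leaves open what a *given* network stores in its fixed point.

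Unfolding equivalence coincides with the equivalence computed by color refinement, or the Weisfeiler–Leman test [4], and later work uses that language; see [5] for a survey. Networks that match the test on graphs of bounded size are given in [6]–[9]. For non-polynomial analytic activations and a fixed number of layers, scalar features suffice [10], [11]. For piecewise polynomial activations, a fixed network fails after any fixed number of iterations if the degree is unbounded [12]. A specially programmed recurrent ReLU network matches the test if it is given the graph size and a halting rule [13]. Smooth networks can separate very poorly, in a way that worsens exponentially with depth [14].

These results do not cover the fixed point of a contraction. In particular, the proofs in [10], [11] choose the parameter of each layer after the features of the previous layer are fixed. At a fixed point the features depend on all the weights, so no parameter is left to choose.

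In this paper, we show that the coding property is nevertheless typical, for every analytic nonlinearity. We bound the distance between codes independently of the graph size, and we prove lower bounds on the number of neurons and on the precision. As a consequence, the transition network can be drawn at random before the target function and the distribution are known.

The proof uses three classical tools. The first is the injectivity of $(x,y)\mapsto x^p+\xi y^p$ over function fields of characteristic $p$, which is recalled in [15]. The second is Dwork's $p$-adic rescaling of the exponential [16]. The third is the approximation of monomials by finite differences of neurons [17]. An algebraic code for finite trees, based on products and irreducibility, appears in [18]. The code introduced here uses sums and applies to infinite trees, which arise from every graph with a cycle.

Section II describes the model, and Section III states the results. Section IV illustrates the mechanism on an example. The proofs are in Section V, and Section VI concludes.

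## II. Graph neural networks

### A. Notation

Graphs are finite and may be directed or undirected. The set $\mathrm{ne}[n]$ contains the nodes from which $n$ receives an arc. We assume $|\mathrm{ne}[n]|\le\Delta$, where $\Delta\ge2$. Node labels $l_n$ and edge labels $l_{(n,u)}$ are real vectors. Unless stated otherwise, they range over fixed finite sets. Let $\Lambda\subset\mathbb R^\ell$ be the set of possible triples $(l_n,l_{(n,u)},l_u)$.

Let $\mathcal T$ be the set of rooted, unordered, labeled trees, finite or infinite, with at most $\Delta$ children per node. For a child $u$ of the root of $T$, let $T_u$ be its subtree and $\lambda_u\in\Lambda$ the triple of the arc that joins it to the root. The truncation $T^r$ keeps the nodes at distance at most $r$ from the root. The set $\mathcal T$ is compact in the topology where two trees are close if their truncations agree to a large depth.

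The *unfolding tree* $T_n$ of a graph node $n$ has root label $l_n$ and one subtree $T_u$ for each $u\in\mathrm{ne}[n]$, attached by an edge with label $l_{(n,u)}$. Two nodes, possibly of different graphs, are *unfolding equivalent* if their trees coincide. Let $\mathcal D$ be the set of graph–node pairs, and $\mathcal F(\mathcal D)$ the set of real functions on $\mathcal D$ that agree on equivalent nodes.

### B. The model

We consider the non-positional model of [1],

$$x_n=\sum_{u\in\mathrm{ne}[n]}h_w(l_n,l_{(n,u)},l_u,x_u),\qquad o_n=g(l_n,x_n).\tag{1}$$

The state $x_n$ is a real number. The function $h_w$ is a layered, fully connected feedforward neural network (FNN) with activation $\sigma$, a linear output neuron, and weights and biases $w$. We assume that $\sigma$ is analytic and not affine on an open interval $I$. Usually $I=\mathbb R$.

*Definition 1:* ADMISSIBLE WEIGHTS

The vector $w$ is admissible if, for all $\lambda\in\Lambda$ and $x\in[-1,1]$, the input of every hidden neuron lies in $I$ and

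$$\Delta\,|h_w(\lambda,x)|<1,\qquad \Delta\,|\partial_xh_w(\lambda,x)|<1.$$

The set of admissible vectors is denoted by $W$. ■

For $w\in W$, the global transition function of every graph maps the cube $[-1,1]^{\text{nodes}}$ into itself and is a contraction there in the maximum norm. Likewise, there is a unique map $T\mapsto x_T\in[-1,1]$ with

$$x_T=\sum_u h_w(\lambda_u,x_{T_u}),\tag{2}$$

where $u$ ranges over the children of the root. We have $x_T=\lim_r x_{T^r}$ and $x_n=x_{T_n}$.

*Remark 1:* The interval $[-1,1]$ is a normalization. If $I=\mathbb R$, any network with $\Delta\sup|\partial_xh_w|<1$ becomes admissible after the state is rescaled. A degree bound is inherent in Eq. (1). On an unlabeled $d$-regular graph, constant states evolve by $x\mapsto d\,h_w(x)$, and this is a contraction for all $d$ only if $h_w$ is constant. ■

## III. Coding capabilities of GNNs

A GNN will be called *complete* if any two nodes with the same label and the same state are unfolding equivalent. A complete GNN retains everything that any GNN can use. The size of our networks is expressed through a prime attached to the labels.

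*Definition 2:* SEPARATING PRIMES

A prime $p>\Delta$ is separating if the ring generated by the label entries has a homomorphism into a field of characteristic $p$ that keeps the vectors of $\Lambda$ distinct. ■

For labels with entries in $\{0,1\}$, which include one-hot codes, every prime $p>\Delta$ is separating. In this case we take $p\le2\Delta$.

A separating prime exists for every finite set of real labels. Indeed, adjoin to the ring $1/\Delta!$ and the inverses of the nonzero differences of entries. The result is finitely generated, so its quotient by a maximal ideal is a finite field, whose characteristic is separating.

*Definition 3:* SUFFICIENT ARCHITECTURES

Let $p$ be a separating prime. The architecture of $h_w$ is sufficient in each of the following cases.

1. It has at least $4\log_2p$ hidden layers, each with at least six neurons.
2. The function $\sigma$ is not a polynomial on $I$, and the first hidden layer has at least $p\Delta$ neurons.
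3. The function $\sigma$ is the logistic function, tanh or arctan, with $I=\mathbb R$. There are at least two hidden layers, and the first has at least two neurons. ■

Case 2 includes the three-layered networks used in [1]. Case 3 requires three hidden neurons, whatever the degree and the labels.

*Theorem 1:* CODING BY RANDOM TRANSITION NETWORKS

Let the architecture be sufficient.

(a) If $T,T'\in\mathcal T$ are different and have the same root label, then $x_T\ne x_{T'}$ for almost every $w\in W$.

(b) Let the label entries be integers, and let $w$ be uniformly distributed on a closed ball $B\subset W$. There is a constant $C$, independent of $T,T',r,\delta$, such that

$$\Pr\Big(|x_T-x_{T'}|<\delta^{\,C(2p\Delta)^r}\Big)\le\delta$$

whenever $T,T'$ have the same root label, $T^r\ne T'^{\,r}$, and $0<\delta\le1/2$. ■

No assumption is made on the trees below depth $r$. Consider, for example, $N$ nodes taken from arbitrarily large graphs with binary labels. By a union bound, with probability $1-\delta$, the labels and the first $O((2\Delta)^{2r}\log(N/\delta))$ bits of the states distinguish all the pairs that $r$ rounds of color refinement distinguish.

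*Corollary 1:* ONE TRANSITION NETWORK FOR ALL TARGETS

For a sufficient architecture and almost every $w\in W$, the GNN is complete. For each such $w$, each $\tau\in\mathcal F(\mathcal D)$, each probability measure $P$ on $\mathcal D$ and each $\delta>0$, there is a sigmoidal FNN $g$ with $P(o_n\ne\tau(G,n))\le\delta$. ■

Continuous labels and uniform approximation are obtained by running independent copies of Eq. (1). This gives a universality theorem for untrained transition networks, in the spirit of [2].

*Corollary 2:* UNIVERSALITY WITHOUT TRAINING THE TRANSITION

In case 3 of Definition 3, let $B$ be a ball of weights that are admissible for all real labels. Such balls exist because $\sigma$ and $\sigma'$ are bounded. Draw $w_1,w_2,\dots$ independently and uniformly from $B$, and let $x_n^i$ be the state produced by $w_i$. Almost surely, the functions $g(l_n,x_n^1,\dots,x_n^s)$, with $s\ge1$ and $g$ an FNN, approximate:

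(a) in probability, every Borel function in $\mathcal F(\mathcal D)$, for arbitrary real labels and every Borel probability measure on $\mathcal D$;

(b) uniformly over graphs of all sizes, every continuous function on $\mathcal T$, for every finite set of labels. ■

The closure of the class of functions implemented by GNNs is listed as an open topic in [1]. It can be as large as possible even when the architecture is fixed. The output network below uses a device from [19].

*Corollary 3:* A FIXED ARCHITECTURE WITH FULL CLOSURE

Let $\sigma=\sin$, let the architecture be sufficient, and put

$$o_n=\sin\big(\omega\sin(c_0+c\cdot(l_n,x_n))\big).$$

For almost every $(w,c_0,c)$, the following holds. By varying only $\omega$, one approximates in probability, for any $P$, any $\tau\in\mathcal F(\mathcal D)$ with values in $[-1,1]$. ■

We now turn to lower bounds. In the next theorem the state may have any dimension. We assume only that, on each graph, Eq. (1) has exactly one solution whose states lie in a prescribed set.

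*Theorem 2:* LIMITS OF POLYNOMIAL AND PIECEWISE LINEAR NETWORKS

(a) Let $\sigma$ be a polynomial, or piecewise linear with finitely many pieces. A GNN that is complete on unlabeled undirected graphs of degree at most $\Delta$ has $\Omega(\log\Delta)$ hidden neurons in its transition network. The constant depends only on $\sigma$.

(b) If $\sigma$ is piecewise linear with finitely many pieces, no GNN is complete on unlabeled directed trees, even for $\Delta=2$. ■

Thus $\Theta(\log\Delta)$ neurons are necessary and sufficient for binary labels and any polynomial activation of degree at least two.

The two theorems also classify the continuous activations made of finitely many analytic pieces. When directed graphs are allowed, *a complete contractive GNN exists if and only if the activation is not piecewise linear*.

*Theorem 3:* LIMITS ON PRECISION

For every closed ball $B\subset W$ there is $r_0$ with the following property. For every $j\ge0$, two different trees of depth at most $r_0+2j$, with the same root label, satisfy $|x_T-x_{T'}|\le2^{-2^j}$ for all $w\in B$. ■

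Hence the exponent in Theorem 1(b) must be exponential in $r$. The trees are an adaptation of those in [14].

## IV. An example

Let the graphs be unlabeled, let $\Delta=2$, and consider

$$x_n=\sum_{u\in\mathrm{ne}[n]}\big(\xi z_u^3+\xi^2z_u^6\big),\qquad z_u=1+x_u.$$

For $|\xi|\le0.01$ this is a contraction on $|x|\le1$. Each state is a power series in $\xi$ with integer coefficients. A coefficient mixes the contributions of many subtrees, so cancellations are hard to exclude directly.

Now reduce the coefficients modulo 3, and write $z=0$ for a missing neighbor. The equation becomes

$$x_n=\xi\,(z_1+z_2)^3+\xi^2\,(z_1^2+z_2^2)^3.$$

Modulo 3, a cube contains only powers of $\xi^3$. The two terms therefore occupy disjoint sets of exponents and can be read separately. Cubing is injective, so we recover $z_1+z_2$ and $z_1^2+z_2^2$, and hence the unordered pair $z_1,z_2$. Repeating this step decodes the tree from the root.

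Different trees thus have different series, which agree at only finitely many $\xi\in[0,0.01]$. Since there are countably many graphs, this GNN is complete for all but countably many such $\xi$.

## V. Proofs

### A. Proof of Theorem 1: CODING BY RANDOM TRANSITION NETWORKS

We first collect two facts from complex analysis. Then we define an algebraic code and obtain it as a limit of networks. Finally, we transfer its separation property to $W$.

#### A.1 Preliminary results

The set $W$ is open. It is also connected. To see this, first scale the output weights and the output bias to zero. Then, from the last hidden layer to the first, move the incoming weights linearly to zero and the biases to a fixed point of $I$. The inputs of the neurons stay in $I$ by convexity.

*Lemma 1:* Let $U\subset\mathbb C^q$ be open, and let $Q\subset\mathbb C$ be compact and convex with $0\in Q$. Let $h_y(\lambda,x)$ be holomorphic in $(y,x)$ near $U\times Q$. Suppose that $\Delta h_y\in Q$ and $\Delta|\partial_xh_y|\le\mu<1$ on $U\times Q$. Then, for every $T$, the limit $x_T(y)=\lim_rx_{T^r}(y)$ exists, lies in $Q$, is holomorphic on $U$, and satisfies Eq. (2).

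*Proof:* A sum of at most $\Delta$ points of $Q/\Delta$ lies in $Q$. By induction, $x_{T^r}$ is holomorphic with values in $Q$, and $|x_{T^{r+1}}-x_{T^r}|\le\mu^r\operatorname{diam}Q$. ■

We use Lemma 1 in two ways.

First, let $w\in W$, and let $Q$ be the closed $\eta$-neighborhood of $[-1,1]$ in $\mathbb C$. For small $\eta$, we have $\Delta|\partial_xh_w|\le\mu<1$ on $Q$. So $\Delta h_w$ maps $Q$ into the $\mu\eta$-neighborhood of $[-1,1]$, and the hypotheses of the lemma hold for complex weights near $w$. Thus all the states extend holomorphically, with modulus at most 2, to one connected complex neighborhood of $W$.

Second, let $Y$ be a connected open set of complex parameters, and let $H_y(z)$ be holomorphic near $Y\times\{0\}$. Consider the transition

$$h(\lambda,x)=\gamma\,H_y\big(a(\lambda)+x\big),\qquad a(\lambda)=a_0+a_1\lambda_1+\dots+a_\ell\lambda_\ell.\tag{3}$$

Near each point $(y,\gamma,a)=(y,0,0)$, Lemma 1 applies with $Q$ a small disc. Hence the states are holomorphic and bounded by 1 on a connected neighborhood of $Y\times\{0\}$ that does not depend on the tree. We call it the *domain of the family* $H_y$.

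*Lemma 2:* Let $\Omega\subset\mathbb C^q$ be open and connected, let $B\subset\Omega$ be a closed ball of $\mathbb R^q$, and let $K\subset\Omega$ be compact. There are $\kappa,C>0$ such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ has the following properties.

(i) $\sup_K|f|\le(\sup_B|f|)^\kappa$.

(ii) If $\sup_B|f|\ge e^{-M}$, with $M\ge1$, and $0<\delta\le1/2$, then $|f|\ge\delta^{CM}$ on $B$ outside a set of relative measure at most $\delta$.

*Proof:* In one variable, (i) is the two-constants theorem [20]. Applied to each variable in turn, it carries such a bound from a real cube to any compact polydisc in $\Omega$ that contains the cube in its interior. Finitely many chains of overlapping polydiscs lead from $B$ to all of $K$. This proves (i).

For (ii) we use Cartan's estimate [21, Ch. I, Theorem 11], in the following form. Let a holomorphic function of one variable be bounded by 1 on $|z|\le6\rho$ and have modulus at least $e^{-M}$ at 0. For $0<\eta\le1/2$, its modulus is at least $\eta^{C_0M}$ on $|z|\le\rho$, outside discs whose radii sum to at most $\eta\rho$. Here $C_0$ is an absolute constant.

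Choose $\rho$ so that the complex $7\rho$-neighborhood of $B$ lies in $\Omega$. Cover $B$ by finitely many real balls of radius $\rho/2$ centered in $B$. By (i), each of them contains a point where $|f|\ge e^{-C_1M}$. Apply Cartan's estimate on every real line through that point, and integrate in polar coordinates. We obtain $|f|\ge\eta^{C_0C_1M}$ on $B$ outside a set of relative measure at most $C_2\eta$, with $C_2\ge1$. Take $\eta=\delta/C_2$. ■

#### A.2 The coding function

We use three pairs of functions, each with a scale $\varpi$.

| Type | $\Phi(z)$ | $\psi(v)$ | $\varpi$ |
|---|---|---|---|
| P | $z^p$ | $(1+v)^\Delta-1$ | $1$ |
| E | $e^z-1-z$ | $v/(1-v)$ | $p^{1/(p-1)}$ |
| L | $\log(1+z)-z$ | $v/(1-v)$ | $p^{1/(p-1)}$ |

Take $H_t(z)=\psi(t\Phi(z))$ in Eq. (3), and let $X_T(t,\gamma,a)$ be the Taylor series of the state at the origin. Then

$$X_T=\gamma\sum_u\psi\Big(t\,\Phi\big(a(\lambda_u)+X_{T_u}\big)\Big).\tag{4}$$

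Each iteration of Eq. (4) fixes one more power of $\gamma$. Thus every coefficient is obtained after finitely many iterations from zero.

Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$. Let $R\subset\mathbb R$ be the ring generated by $\mathbb Z_{(p)}$, the label entries and $\varpi$. We may take the field $\Bbbk$ of Definition 2 to be algebraically closed. The homomorphism then extends to $R$, because integers prime to $p$ are invertible in $\Bbbk$ and $\varpi$ is an algebraic integer. We call this extension *reduction*. In types E and L, it sends $\varpi$ to 0.

*Lemma 3:* The series $\hat\Phi(z)=\Phi(\varpi z)/\varpi$ has coefficients in $R$. Its reduction has the form $\sum_{i\ge1}c_iz^{p^i}$, with $c_1\ne0$.

*Proof:* Type P is immediate. In type E, the coefficient of $z^j$, $j\ge2$, is $\varpi^{j-1}/j!$. By Legendre's formula, the exponent of $p$ in $j!$ is $(j-s(j))/(p-1)$, where $s(j)$ is the sum of the base $p$ digits of $j$. So the coefficient is a unit of $\mathbb Z_{(p)}$ times $\varpi^{s(j)-1}$. It survives reduction exactly when $j$ is a power of $p$.

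In type L, the coefficient is a unit times $\varpi^{j-1-(p-1)v}$, where $v$ is the exponent of $p$ in $j$. For $j\ge2$, the number $j-1-(p-1)v$ is positive, except that it is zero for $j=p$. ■

The next lemma recovers a multiset from a sum.

*Lemma 4:* Let $\mathbb K$ be a field of characteristic $p>\Delta$, and let $Z_1,\dots,Z_\Delta,Z_1',\dots,Z_\Delta'\in\mathbb K[[\xi^p]]$. Let $\nu\ge1$ and $m=\Delta\nu+\Delta+1$. If

$$\sum_u\psi(\xi Z_u)\equiv\sum_u\psi(\xi Z_u')\pmod{\xi^m},$$

then, after reordering, $Z_u\equiv Z'_u\pmod{\xi^\nu}$ for every $u$.

*Proof:* Call the two sums $S$ and $S'$, and let $e_j,e_j'$ be the elementary symmetric functions of the two lists. We first show that

$$e_j\equiv e_j'\pmod{\xi^{\Delta\nu+1}},\qquad 1\le j\le\Delta.\tag{5}$$

A congruence modulo $\xi^m$ holds separately in each component of

$$\mathbb K[[\xi]]=\bigoplus_{j=0}^{p-1}\xi^j\,\mathbb K[[\xi^p]].$$

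Suppose that $\psi(v)=(1+v)^\Delta-1$. Component $j$ of $S$ is $\binom\Delta j\xi^j\sum_uZ_u^j$ for $1\le j\le\Delta$. Since $p>\Delta$, the binomial coefficients are invertible. So the first $\Delta$ power sums agree modulo $\xi^{\Delta\nu+1}$. Newton's identities divide only by $1,\dots,\Delta$, and they give Eq. (5).

Suppose that $\psi(v)=v/(1-v)$. Put

$$F=\prod_u(1-\xi Z_u)=\sum_{j=0}^{\Delta}(-\xi)^je_j,$$

and define $F'$ in the same way. Let a dot denote $d/d\xi$. Since $\dot Z_u=0$, we have $S=-\xi\dot F/F$. Hence $U=F/F'$ satisfies

$$\xi\dot U=(S'-S)\,U\equiv0\pmod{\xi^m}.$$

It follows that $U$ is congruent modulo $\xi^m$ to some $U_0\in\mathbb K[[\xi^p]]$. Component 0 of the congruence $F\equiv U_0F'$ reads $1\equiv U_0$, because $\Delta<p$. Therefore $F\equiv F'\pmod{\xi^m}$, and the other components give Eq. (5).

Now fix $c\in\mathbb K[[\xi]]$ and an indeterminate $V$. Expand $\prod_u(c+\xi^\nu V-Z_u)$ in powers of $\xi$. Each factor has order at most $\nu$. Its lowest coefficient has degree one in $V$ if $Z_u\equiv c\pmod{\xi^\nu}$, and degree zero otherwise.

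The product therefore has order at most $\Delta\nu$, and the degree of its lowest coefficient counts the $Z_u$ congruent to $c$. By Eq. (5), the product formed with the $Z_u'$ has the same lowest coefficient. So the counts agree for every $c$. ■

Define $N_0=2$ and $N_{r+1}=p\Delta N_r+\Delta+2$. Since $\Delta+2\le p\Delta$, we have $N_r\le2(3p\Delta/2)^r$.

*Lemma 5:* Let $T,T'$ have the same root label, with $T^r\ne T'^{\,r}$. Then $X_T-X_{T'}$ has a nonzero coefficient of total degree less than $N_r$. If the label entries are integers, this coefficient has modulus at least $1/N_r!$.

*Proof:* Introduce indeterminates $\xi,\alpha_0,\dots,\alpha_\ell$ and substitute

$$t=\xi/\varpi,\qquad\gamma=\varpi\xi,\qquad a_i=\varpi\alpha_i\xi.$$

A term of total degree $j$ becomes a multiple of $\xi^j$. By Eq. (4), the series $\hat X_T=X_T/\varpi$ satisfies

$$\hat X_T=\xi\sum_u\psi\big(\xi\,\hat\Phi(z_u)\big),\qquad z_u=\alpha(\lambda_u)\,\xi+\hat X_{T_u}.\tag{6}$$

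By Lemma 3, $\hat X_T$ belongs to $\xi^2R[\alpha][[\xi]]$. Reduce its coefficients, and work in $\mathbb K[[\xi]]$ with $\mathbb K=\Bbbk(\alpha_0,\dots,\alpha_\ell)$. The elements $\alpha(\lambda)$, $\lambda\in\Lambda$, are nonzero and distinct.

Raising to the power $p$ is additive in this ring. So Lemma 3 gives, for $z,z'\in\xi\mathbb K[[\xi]]$,

$$\hat\Phi(z)\in\mathbb K[[\xi^p]],\qquad\operatorname{ord}\big(\hat\Phi(z)-\hat\Phi(z')\big)=p\operatorname{ord}(z-z').\tag{7}$$

We prove by induction on $r$ that equal root labels and $\hat X_T\equiv\hat X_{T'}\pmod{\xi^{N_r}}$ imply $T^r=T'^{\,r}$. The case $r=0$ is trivial.

Assume the congruence modulo $\xi^{N_{r+1}}$, and pad both lists of series $z_u$ with zeros to length $\Delta$. Divide Eq. (6) by $\xi$, and apply Lemma 4 with $Z_u=\hat\Phi(z_u)$ and $\nu=pN_r$. By Eq. (7), after reordering, $z_u\equiv z'_u\pmod{\xi^{N_r}}$.

Since $N_r\ge2$, the coefficients of $\xi$ agree. Hence padding is matched with padding, and matched children have the same triple $\lambda_u$. Their subtrees then have equal root labels and codes that are congruent modulo $\xi^{N_r}$. By the induction hypothesis they agree to depth $r$, so $T^{r+1}=T'^{\,r+1}$. This proves the first assertion.

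For the second, note that $\Phi$ and $\psi$ vanish at 0 and that all their derivatives at 0 are integers. If the label entries are integers, the product rule and the chain rule show that all partial derivatives of $X_T$ at the origin are integers. A nonzero coefficient of total degree $j$ in $X_T-X_{T'}$ therefore has modulus at least $1/j!$. ■

#### A.3 Implementation of the code

Let $\Sigma\supset I$ be a connected open subset of $\mathbb C$ to which $\sigma$ extends holomorphically. For the logistic function and tanh, take the plane without the poles. For arctan, take the plane without the rays $\{iy:|y|\ge1\}$.

For the given architecture, with $L$ hidden layers, define

$$y_0=z,\qquad y_j=\sigma(b_j+A_jy_{j-1})-\sigma(b_j),\qquad H_\theta(z)=c\cdot y_L.$$

Here $\theta$ collects the complex matrices $A_j$, the complex vector $c$, and the biases $b_j$, whose entries lie in $\Sigma$. It ranges over a connected open set $\Theta$. Since every $y_j$ vanishes at $z=0$, the function $H_\theta(z)$ is holomorphic near $\Theta\times\{0\}$.

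*Lemma 6:* Let the architecture be sufficient. For one of the types P, E, L, there is a function $G_{\varepsilon,t}(z)$, holomorphic near the origin of $\mathbb C^3$, such that:

1. $G_{0,t}(z)=\psi(t\Phi(z))$;
2. for small real $\varepsilon>0$ and small real $t$, we have $G_{\varepsilon,t}=H_{\theta(\varepsilon,t)}$ near $z=0$, where $\theta(\varepsilon,t)\in\Theta$ is continuous.

*Proof:* Say that a layer *yields* a map $f$ if the following holds. Certain linear combinations of its neurons, with parameters continuous in $\varepsilon>0$, extend holomorphically to a neighborhood of $(\varepsilon,y)=(0,0)$ and equal $f$ at $\varepsilon=0$.

All these combinations vanish at $y=0$, so such layers can be composed. The linear combinations, and multiplication by $t$, are absorbed into the following weights.

Choose $b\in I$ with $\sigma'(b)\sigma''(b)\ne0$. The expressions

$$\frac{\sigma(b+\varepsilon y)-\sigma(b)}{\varepsilon\sigma'(b)},\qquad\frac{\sigma(b+\varepsilon y)+\sigma(b-\varepsilon y)-2\sigma(b)}{\varepsilon^2\sigma''(b)}$$

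yield $y$ with one neuron and $y^2$ with two. Four neurons yield a product, since $4yz=(y+z)^2-(y-z)^2$. Surplus neurons receive zero weights, and surplus layers yield the identity.

*Case 1.* We use type P. The power $z^p$ is computed in at most $2\log_2p$ steps, each mapping $(z,y)$ to $(z,y^2)$ or $(z,zy)$. The function $(1+v)^\Delta-1$ is computed in at most $2\log_2\Delta$ steps, each mapping $(v,y)$ to $(v,2y+y^2)$ or $(v,v+y+vy)$. Each step needs one layer of at most six neurons.

*Case 2.* We again use type P. The function $\psi(tz^p)$ is a polynomial in $z$ of degree at most $d=p\Delta$, without constant term. Choose $b\in I$ with $\sigma^{(j)}(b)\ne0$ for $1\le j\le d$, and take the neurons $\sigma(b+k\varepsilon z)-\sigma(b)$, $1\le k\le d$. The matrix $(k^j)_{1\le k,j\le d}$ is invertible. So, for each $j\le d$, a combination of these neurons divided by $\varepsilon^j$ equals $z^j+O(\varepsilon^{d+1-j})$. One layer therefore yields $z,\dots,z^d$.

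*Case 3.* For the logistic function,

$$\frac{\sigma(\log\varepsilon+y)}{\varepsilon}=\frac{e^y}{1+\varepsilon e^y},\qquad\varepsilon\,\sigma\big(i\pi+\varepsilon(1-y)\big)=\frac{\varepsilon}{1-e^{-\varepsilon(1-y)}}.$$

After their values at $y=0$ are subtracted, these yield $e^y-1$ and $y/(1-y)$. The same limits are available for tanh, because $\tanh y=2\sigma(2y)-1$.

For arctan we have, up to terms independent of $y$,

$$2i\arctan\big(i-i\varepsilon(1+y)\big)=\log(1+y)-\log\big(1-\tfrac{\varepsilon}{2}(1+y)\big),$$

$$-\frac1\varepsilon\arctan\frac{1-y}{\varepsilon}=\frac1\varepsilon\arctan\frac{\varepsilon}{1-y}.$$

These yield $\log(1+y)$ and $y/(1-y)$.

Thus two neurons in the first layer, one of them for the identity, yield the function $\Phi$ of type E or L. One neuron in the second layer yields $\psi$. ■

#### A.4 From the code to random weights

Fix a closed ball $B\subset W$. Let $T,T'$ have the same root label, with $T^r\ne T'^{\,r}$. In each family of transitions, put $f=(x_T-x_{T'})/4$, so that $|f|\le1$. Let $\beta=\sup_B|f|$.

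Call a compact set of parameters *controlled* if $|f|\le\beta^\kappa$ on it, for some $\kappa>0$ that does not depend on $T,T'$.

*Step 1.* Apply Lemma 2(i) on the complex neighborhood of $W$. Every compact subset of $W$ is controlled.

*Step 2.* Consider Eq. (3) with the family $H_\theta$. Take a point where the biases lie in $I$ and all other parameters vanish. On a small real ball around it, Eq. (3) is an FNN of the given architecture, with the constants $\sigma(b_j)$ absorbed into the following biases. Its weights are admissible and depend continuously on $(\theta,\gamma,a)$. By Step 1, this ball is controlled. By Lemma 2(i), so is every compact subset of the domain of $H_\theta$.

*Step 3.* Consider Eq. (3) with the family $G_{\varepsilon,t}$, where $(\varepsilon,t)$ ranges over a small bidisc around the origin. Fix a small $\varepsilon_0>0$. On a sufficiently small real ball around $(\varepsilon,t,\gamma,a)=(\varepsilon_0,0,0,0)$, the states equal those of Step 2 at $(\theta(\varepsilon,t),\gamma,a)$. These points form a compact subset of the domain of $H_\theta$, so the ball is controlled. By Lemma 2(i), a closed polydisc of some radius $\rho\le1$ around the origin is controlled.

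*Step 4.* On the slice $\varepsilon=0$, we have $4f=X_T-X_{T'}$. By Cauchy's inequalities, every coefficient of this series of total degree less than $N_r$ has modulus at most

$$4\rho^{-N_r}\beta^\kappa.\tag{8}$$

By Lemma 5, one of these coefficients is nonzero, so $\beta>0$. Hence $x_T-x_{T'}$ is a nonzero analytic function on the connected set $W$, and its zero set has measure zero. Different trees have different truncations at some depth, so (a) follows.

If the label entries are integers, Lemma 5 shows that the quantity (8) is at least $1/N_r!$. Therefore

$$\beta\ge\exp(-C_3N_r\log N_r)\ge\exp\big(-C_4(2p\Delta)^r\big),$$

with constants independent of $T,T',r$. Lemma 2(ii) now gives (b). ■

### B. Proofs of Corollaries 1–3: APPROXIMATION WITH A FIXED TRANSITION

*Corollary 1.* Up to isomorphism, $\mathcal D$ is countable. Remove from $W$ the null sets that Theorem 1(a) assigns to the pairs of inequivalent nodes with equal labels. Every remaining $w$ gives a complete GNN.

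Given $P$, choose a finite subset of $\mathcal D$ with probability at least $1-\delta$. On it, $\tau$ is a function of $(l_n,x_n)$. A sigmoidal FNN interpolates arbitrary values at finitely many distinct points [17, Theorem 5.1]. ■

*Corollary 2.* Almost surely, the sequence $w_i$ is dense in $B$. Consider two different trees that have the same root label and use finitely many labels. Case 3 is sufficient for every finite set of labels. By Theorem 1(a) and continuity, some $w_i$ therefore gives the two trees different states. So the map $\Xi=(l_n,x_n^1,x_n^2,\dots)$ distinguishes all inequivalent nodes. For finite $\Lambda$, it also distinguishes all the elements of $\mathcal T$.

For (a), note that $\mathcal D$ is a standard Borel space, $\Xi$ is Borel, and $\tau$ is constant on the fibers of $\Xi$. For a Borel set $A\subset\mathbb R$, the images under $\Xi$ of $\tau^{-1}(A)$ and of its complement are disjoint analytic sets. By Lusin's theorem [22, Theorem 14.7], a Borel set separates them.

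Thus $\tau$ is measurable with respect to $\Xi$. It is consequently a limit in probability of Borel functions of finitely many coordinates of $\Xi$. Those functions are limits in probability of FNNs [23].

For (b), the coordinates of $\Xi$ are continuous on the compact space $\mathcal T$ and separate its points. By the Stone–Weierstrass theorem, the polynomials in these coordinates are dense. FNNs approximate each such polynomial uniformly [23]. ■

*Corollary 3.* Fix a complete $w$, and let $v_1,v_2,\dots$ be the distinct values of $(l_n,x_n)$. The functions $(c_0,c)\mapsto\sin(c_0+c\cdot v_i)$ are linearly independent, because the frequencies $\pm(1,v_i)$ are distinct. So, for almost every $(c_0,c)$, their values $s_i$ are linearly independent over $\mathbb Q$.

By Kronecker's theorem, the line $(\omega s_1,\dots,\omega s_k)$ is dense modulo $2\pi$ for every $k$. Hence $\omega$ can be chosen to approximate $\tau$ on any finite subset of $\mathcal D$. ■

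### C. Proof of Theorem 2: LIMITS OF POLYNOMIAL AND PIECEWISE LINEAR NETWORKS

The graphs are unlabeled, so we write $h(x)$ for the transition network.

(a) We may assume that $\Delta$ is large. Let $L$ be the largest integer with $L(L+1)/2\le\Delta$. Take node classes $A,V,R_1,\dots,R_L$, each indexed by $\mathbb Z/L\mathbb Z$. Join node $j$ of $R_i$ to node $j$ of $V$ and to nodes $j+1,\dots,j+i$ of $A$. The degrees in $A$, $V$ and $R_i$ are $L(L+1)/2$, $L$ and $i+1$, respectively.

By cyclic symmetry and uniqueness, the state is constant on each class. The message sent by a node of $R_i$ is therefore

$$m(i)=h\big(h(x_V)+i\,h(x_A)\big).$$

Let $h$ have $k$ hidden neurons, and put $d=c^k$ for a suitable integer $c\ge2$ that depends on $\sigma$. On a line, $h$ is either a polynomial of degree at most $d$ or piecewise affine with at most $d$ pieces. In both cases, $m(i)$ is a polynomial of degree at most $d$ on a run of $M\ge L/d$ consecutive indices.

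Translate this run to $\{1,\dots,M\}$. It has $2^M$ subsets, while their vectors of power sums of orders $0,\dots,d$ take at most $(M+1)^{(d+1)^2}$ values. If $M\ge C_5d^3$, with $C_5$ an absolute constant, two different subsets have equal power sums. Removing their intersection and translating back gives disjoint nonempty sets $J_0,J_1$ with

$$|J_0|=|J_1|,\qquad\sum_{i\in J_0}m(i)=\sum_{i\in J_1}m(i).$$

Let $v_0,v_1$ be nodes 0 and 1 of $V$. For $i\in J_0$, detach node 0 of $R_i$ from $v_0$ and attach it to $v_1$. For $i\in J_1$, detach node 1 of $R_i$ from $v_1$ and attach it to $v_0$.

No degree changes, and neither does the sum received by any node. So the old states solve Eq. (1) on the new graph, and $v_0,v_1$ still have equal states. However, for $i\in J_0$, node $v_0$ has no neighbor of degree $i+1$, whereas $v_1$ has two. The GNN is then not complete.

Completeness therefore requires $L<C_5c^{4k}$, which gives $k=\Omega(\log\Delta)$.

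(b) Let $s$ be the state dimension. At each point, $h$ agrees with one of finitely many affine maps. Let $q$ be the total number of their coefficients.

Consider a tree of depth at most $r$ with at most two children per node. By induction, each coordinate of its state is a sum of at most $(2s+2)^r$ monomials of degree at most $r$ in these $q$ numbers. There are at most $(r+1)^q$ such monomials, so the number of possible states is $\exp(O(r^{q+1}))$.

The number $n_r$ of such trees satisfies $n_1=3$ and $n_{r+1}\ge n_r^2/2$. Hence $n_r\ge2(3/2)^{2^{r-1}}$, and two trees share a state when $r$ is large. ■

### D. Proof of Theorem 3: LIMITS ON PRECISION

Use a single node label and a single edge label. Choose $C\ge1$ with $|\partial_x^2h_w|\le C$ on $B\times[-1,1]$. Let $[S,S']$ be the tree whose root has subtrees $S$ and $S'$.

By contraction, there are two long paths $S_0,S_0'$ of different lengths with $C|x_{S_0}-x_{S_0'}|\le1/2$ on $B$. Let $r_0$ be the larger length, and define

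$$S_{j+1}=\big[[S_j,S_j],[S_j',S_j']\big],\qquad S_{j+1}'=\big[[S_j,S_j'],[S_j,S_j']\big].$$

By induction, $S_j\ne S_j'$, and both trees have depth at most $r_0+2j$. With $u=h_w(x_{S_j})$ and $v=h_w(x_{S'_j})$, Taylor's theorem gives

$$|x_{S_{j+1}}-x_{S_{j+1}'}|=|h_w(2u)+h_w(2v)-2h_w(u+v)|\le C|u-v|^2\le C|x_{S_j}-x_{S_j'}|^2.$$

Therefore $C|x_{S_j}-x_{S_j'}|\le2^{-2^j}$. ■

## VI. Conclusions

We have shown that the fixed point of a small contractive GNN with random weights already contains a code of the unfolding tree. This holds for every analytic nonlinearity, with a separation bound that does not depend on the size of the graph. On graphs of bounded degree, only the output network has to depend on the function being approximated.

The results concern representation and do not imply efficient learning. By Theorem 3, reading depth $r$ from the state can require exponentially many bits in $r$. For infinite trees that do not come from finite graphs, Theorem 1 treats each pair separately and does not assert that one weight vector separates all of them.

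Two questions remain open. We do not know whether a number of neurons independent of $\Delta$ suffices for every non-polynomial analytic activation. We also do not know whether a piecewise linear network can be complete on undirected graphs of bounded degree, where Theorem 2 gives only a logarithmic lower bound.
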